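# On the Placement of Distributed Generators without Reverse Power Flow in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan, Li, Topcu, and Low suggested placing distributed generators so that power never flows toward the substation. We determine what this rule gains and what it costs on single-phase tree networks that have nonnegative loads and are solvable without generators. If neither real nor reactive power may flow in reverse, then the loss saved under the exact AC equations, with optimal dispatch in any number of scenarios, is a submodular function of the installed devices. Greedy placement therefore attains $1-1/e$ of the best saving under the rule, and no polynomial-time algorithm guarantees more unless P = NP. For curtailable generators at unity power factor, we also find the exact worst-case fraction of the unrestricted optimal saving that the rule retains in the linearized model. With one scenario it is $12/17$ for given nameplates and $3/4$ for free sizes. With many scenarios it is $0$ and $1/2$. The positive constants hold for the AC equations up to a correction that vanishes at light load.

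## I. INTRODUCTION

The placement problem asks where generators should be installed in a distribution network, and how large they should be, so as to reduce the power loss. It couples a discrete choice of sites with a nonconvex optimal power flow (OPF) problem in each load scenario. Methods include analytical rules [1], [2], sequential heuristics [3], and mixed-integer programs [4]; see [5] for a survey. Submodularity has been studied in linearized models for reconfiguration, voltage control, and storage siting [6]–[8]. For the AC equations on trees, approximation schemes exist for on/off loads [9]. Discretization also yields nearly feasible solutions [10], but its state space grows exponentially with the number of coupled scenarios. We know of no polynomial-time guarantee for placement over many scenarios under the AC equations.

Gan, Li, Topcu, and Low [11] proved that the second-order-cone relaxation (SOCR) of OPF is exact when voltage upper bounds and reverse power flows are absent. They proposed moving generators toward the substation until no real power flows in reverse. Later work widened the conditions for exactness [12], [13]. It did not address two questions raised by the rule itself: whether a good placement that obeys it can be found efficiently, and how much is lost by obeying it.

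We answer both for single-phase trees with nonnegative loads that are solvable without generators.

- (1) If reverse real and reactive flows are forbidden, the exact AC loss saving has diminishing returns in the set of installed devices. This holds for all resistance to reactance ratios, for any number of scenarios, and up to the loadability limit.
- (2) The best placement under the rule can therefore be approximated within $1-1/e$ by polynomially many power flow computations. This factor is optimal unless P = NP.
- (3) In the linearized model, with curtailable generators at unity power factor and one scenario, the rule retains $12/17$ of the best unrestricted saving, or $3/4$ if sizes are free. With many scenarios it retains $1/2$ if sizes are free, and no fixed fraction otherwise. All these constants are sharp.
- (4) The positive constants in (3) carry over to the AC equations, with a correction determined by the network before any generator is installed. The correction does not involve the number of buses.

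Section II formulates the problem, Section III proves (1) and (2), Section IV establishes (3) and (4), and Section V works through part of the feeder studied in [11].

## II. THE PLACEMENT PROBLEM

### A. Notation

The network is a tree on buses $0,\dots,N$, where bus $0$ is the substation. Line $j$ enters bus $j$ from the substation side, and has resistance $r_j>0$ and reactance $x_j\ge0$. Write $j\preceq k$ if line $j$ is on the path from $0$ to $k$, and $j\prec k$ if also $j\ne k$. Let $v_j$ be the squared voltage magnitude at bus $j$, with $v_0$ fixed. Let $\ell_j$ be the squared current on line $j$, and $P_j,Q_j$ the real and reactive power that the line delivers to bus $j$.

The loads at bus $j$ are $p_j,q_j$. Put $D_j:=\sum_{k\succeq j}p_k$, and let $G_j$ be the real power generated at buses $k\succeq j$. The lossless real flow is $P_j^{\rm lin}:=D_j-G_j$, and $Q_j^{\rm lin}$ is defined likewise. Vector inequalities are componentwise, and $[a]^+:=\max\{a,0\}$.

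### B. Power Flow

Written at the receiving ends, the branch flow equations [14] are

$$P_j=P_j^{\rm lin}+\sum_{k\succ j}r_k\ell_k,\qquad Q_j=Q_j^{\rm lin}+\sum_{k\succ j}x_k\ell_k, \tag{1}$$

$$v_j=v_0-\sum_{i\preceq j}\big[2(r_iP_i+x_iQ_i)+(r_i^2+x_i^2)\ell_i\big], \tag{2}$$

$$\ell_j=\frac{P_j^2+Q_j^2}{v_j},\qquad v_j>0. \tag{3}$$

By (1)–(2), the fraction in (3) is a function of $\ell$, denoted $\Phi_j(\ell)$. A *relaxed solution* has $v>0$ and $\ell\ge\Phi(\ell)$, as in the SOCR. The loss is $\sum_jr_j\ell_j$.

There are $T$ scenarios with weights $w_t\ge0$. Throughout, we assume that in each scenario $p,q\ge0$ and that (1)–(3) are solvable without generation. By Lemma 2 in the appendix, there is then a solution with least $\ell$. We call it the *base solution* $(\hat\ell,\hat P,\hat Q,\hat v)$.

### C. Placement and Dispatch

Let $\mathcal D$ be a finite set of candidate devices. Each has a bus and, in each scenario, a real and a reactive capacity in $[0,\infty]$. A *dispatch* of $A\subseteq\mathcal D$ gives every device in $A$ outputs between zero and its capacities. The dispatch is *forward* if $P^{\rm lin}\ge0$ and $Q^{\rm lin}\ge0$.

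Let $L_t(A)$ be the least loss in scenario $t$ over all forward dispatches of $A$ and all solutions of (1)–(3). The *saving* is

$$F(A):=\sum_t w_t\big(L_t(\emptyset)-L_t(A)\big).$$

*Remark 1:* A forward dispatch satisfies condition (i) of [11, Theorem 1]. If no device supplies reactive power, then $Q^{\rm lin}\ge0$ is automatic, and being forward is the placement rule of [11].

## III. DIMINISHING RETURNS

For a set function $f$ and $d\notin A$, write $\partial_df(A):=f(A)-f(A\cup\{d\})$. The function $f$ is *supermodular* if $\partial_df(A)$ is nonincreasing in $A$, and *submodular* if $-f$ is supermodular. Let $\mathcal F$ be the class of nonnegative, nonincreasing, supermodular functions on the subsets of $\mathcal D$.

**Theorem 1:** In each scenario, every $A\subseteq\mathcal D$ has a forward dispatch with a solution $(\ell(A),v(A))$ of (1)–(3) such that:

- (i) every relaxed solution under every forward dispatch of $A$ satisfies $\ell\ge\ell(A)$ and $v\le v(A)$;
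- (ii) the functions $\ell_j(\cdot)$ and $v_0-v_j(\cdot)$ belong to $\mathcal F$ for all $j$.

Consequently $F$ is nondecreasing and submodular.

In particular, $\hat v_j\le v_j(A)\le v_0$ and $\ell(A)\le\hat\ell$. Every voltage upper bound of at least $v_0$ is thus met, as is every voltage lower bound or current limit that the base solution meets.

*Proof:* An infinite capacity may be replaced by the total load. From the leaves upward, define

$$P_j^{\min}(A):=\Big[p_j+\sum_{k\text{ child of }j}P_k^{\min}(A)-c_j(A)\Big]^+, \tag{4}$$

where $c_j(A)$ is the total real capacity of the devices of $A$ at bus $j$. Define $Q_j^{\min}(A)$ likewise. Since the loads are nonnegative, a forward dispatch attains these flows. By induction, every forward dispatch has $P^{\rm lin}\ge P^{\min}(A)$ and $Q^{\rm lin}\ge Q^{\min}(A)$.

Suppose that $P_k^{\min}\in\mathcal F$ for the children $k$ of $j$. Since $c_j$ is additive, the expression in brackets in (4) is nonincreasing and supermodular. Lemma 3 in the appendix gives $P_j^{\min}\in\mathcal F$. The same holds for $Q_j^{\min}$.

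With these flows, iterate $\ell\leftarrow\Phi(\ell)$ from $\ell=0$. The flows are no larger than those without devices. By Lemma 2, the iterates therefore keep $v\ge\hat v>0$ and converge to a solution, and this solution satisfies (i).

If all components of an iterate belong to $\mathcal F$, then so do $P_j$, $Q_j$, and $v_0-v_j$, because they are nonnegative combinations of members of $\mathcal F$. By Lemma 3, so do $P_j^2+Q_j^2$, the function $1/v_j=1/(v_0-(v_0-v_j))$, and their product $\Phi_j$. Passing to the limit proves (ii). Finally, $L_t=\sum_jr_j\ell_j(\cdot)\in\mathcal F$. ■

**Corollary 1:** With polynomially many evaluations of $F$, one can attain $1-1/e$ of its maximum under any one of these constraints:

- (i) at most $n$ devices are installed;
- (ii) the total cost is within a budget;
- (iii) each of $n$ given generators is assigned to at most one bus.

In case (i) the greedy algorithm suffices. In case (iii) the guarantee is in expectation. In cases (i) and (ii), no larger constant is attainable in polynomial time unless P = NP.

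*Proof:* A nondecreasing submodular function with $F(\emptyset)=0$ can be maximized within $1-1/e$ under a cardinality constraint [15], a knapsack constraint [16], or, in expectation, a matroid constraint [17]. Case (iii) is a partition matroid on the pairs (generator, bus).

Choosing $n$ sets from a given family to cover the most elements is NP-hard to approximate within any constant above $1-1/e$ [18]. Take one line with $r_1=3/16$, $x_1=0$, and $v_0=1$. For each element, create a scenario with weight $1$, $p_1=1$, and $q_1=0$. For each set, create a generator with capacity $1$ in the scenarios of its elements and $0$ in the others. A covered scenario has loss $0$ and an uncovered one has loss $1/3$. Hence $3F$ counts the covered elements. ■

Theorem 1 also applies when the base solution violates its limits. Define the total violation

$$\Psi(A):=\sum_{\text{scenarios}}\sum_j\Big([\underline v_j-v_j(A)]^++[\ell_j(A)-\bar\ell_j]^+\Big).$$

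**Corollary 2:** Let the devices have positive costs, and suppose that the cheapest set with $\Psi=0$ costs $b$. For $0<\delta<1$, polynomially many evaluations of $\Psi$ produce a set $A$ with $\Psi(A)\le\delta\Psi(\emptyset)$ and cost at most $(1+\ln(1/\delta))\,b$.

*Proof:* Lemma 3 gives $\Psi\in\mathcal F$, so the greedy argument of [19] applies. Guess the costliest device of an optimal set, and discard all costlier ones. Repeatedly add the device that lowers $\Psi$ most per unit cost. By supermodularity this rate is at least $\Psi/b$, so spending $y$ leaves $\Psi\le e^{-y/b}\Psi(\emptyset)$. At most $b\ln(1/\delta)$ is spent before the last step, and that step costs at most $b$. ■

*Remark 2:* Evaluations are inexpensive if the network without devices remains solvable at $1+\tau$ times its load. Scale the flows by $s$. Each iterate is a power series in $s$ with nonnegative coefficients. These increase with the iteration count $n$, and are final up to order $n$. The error at $s=1$ is therefore at most $(1+\tau)^{-n}$ times the solution at $s=1+\tau$.

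## IV. THE PRICE OF AVOIDING REVERSE POWER FLOW

From now on there are $n$ generators at unity power factor. Each may be placed at any bus, possibly together with others, or left unused. Generator $i$ may produce any output in $[0,c_i]$ in each scenario. We speak of *given nameplates* if the $c_i$ are finite, and of *free sizes* if they are all infinite.

Let $W_{\rm rule}$ be the largest saving over all placements with forward dispatches. Let $W_{\rm any}$ be the supremum of the saving over all placements, all dispatches, and all solutions of (1)–(3). No voltage limits are imposed in $W_{\rm any}$, since they could only reduce it.

### A. The Linearized Model

The linearized model takes the loss to be $\sum_jr_j\big((P_j^{\rm lin})^2+(Q_j^{\rm lin})^2\big)/v_0$. The saving in one scenario is then

$$\frac1{v_0}\sum_jr_jG_j(2D_j-G_j). \tag{5}$$

Let $W^{\rm lin}_{\rm rule}$ and $W^{\rm lin}_{\rm any}$ be the corresponding optima.

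**Theorem 2:** Over all trees, loads, and numbers of generators with $W^{\rm lin}_{\rm any}>0$, the infimum of $W^{\rm lin}_{\rm rule}/W^{\rm lin}_{\rm any}$ is as follows.

| | Given nameplates | Free sizes |
|---|---|---|
| One scenario | $12/17$ | $3/4$ |
| Any number of scenarios | $0$ | $1/2$ |

The procedure of [11] moves generators upstream at full output. Alone it guarantees nothing, because a generator slightly larger than the total load is moved to the substation and saves nothing. The first row of the table is attained by the same procedure after all outputs are multiplied by one common factor.

**Lemma 1:** Fix a scenario, a placement, and a dispatch, and put

$$\Sigma:=\sum_jr_j\,[G_j(2D_j-G_j)]^+.$$

For some $u\ge1/2$, multiplying all outputs by $u$ and moving generators upstream gives a forward dispatch $G'$ with $\sum_jr_jG'_j(2D_j-G'_j)\ge\frac34\Sigma$. For some $u\in[1/2,1]$, the same holds with $\frac{12}{17}$ in place of $\frac34$.

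*Proof:* Multiply the outputs by $u$, and visit the buses from the leaves upward. If $uG_j>D_j$, move all generators currently at bus $j$ to its parent. Generators that reach bus $0$ are left unused.

If $uG_j\le D_j$, no generator crosses line $j$, so $G'_j=uG_j$. Otherwise $G'_j$ is the sum of $G'_k$ over the children $k$ of $j$, which is at most $D_j$ by induction and $p_j\ge0$. Thus $0\le G'\le D$, and every line contributes nonnegatively. With $m_j:=D_j/G_j$ on the lines where $G_j>0$, we obtain

$$\sum_jr_jG'_j(2D_j-G'_j)\ \ge\ S(u):=\sum_{j:\,m_j\ge u}r_jG_j^2\,u(2m_j-u).$$

Note that $\Sigma=\sum_jr_jG_j^2[2m_j-1]^+$.

Let $\mu$ have density $1/(2u^4)$ on $[1/2,\infty)$. Its mass is $4/3$, and for $m\ge1/2$,

$$\int_{1/2}^m u(2m-u)\,d\mu=m\Big(2-\frac1{2m^2}\Big)-\Big(1-\frac1{2m}\Big)=2m-1.$$

Hence $\int S\,d\mu=\Sigma$, and some $u$ has $S(u)\ge\frac34\Sigma$.

Now restrict $\mu$ to $[1/2,1]$ and add an atom of mass $1/4$ at $1$. The total mass becomes $7/6+1/4=17/12$. The integral above is unchanged for $m<1$. For $m\ge1$ it equals

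$$\tfrac32m-\tfrac12+\tfrac14(2m-1)\ \ge\ 2m-1 .$$

Hence some $u\in[1/2,1]$ has $S(u)\ge\frac{12}{17}\Sigma$. ■

Since $S$ is nondecreasing between consecutive values of $m_j$, it suffices to try $u=1$ and the values $u=m_j$.

*Proof of Theorem 2:* Lemma 1, applied to an unrestricted optimum, gives the lower bounds in the first row. The nameplates are respected when $u\le1$. Lemma 4 in the appendix gives the lower bound $1/2$, and Lemma 5 gives all four upper bounds. ■

### B. The AC Model

Three numbers measure the stress on the base solution of a scenario.

- The relative voltage drop is $\Delta:=1-\min_j\hat v_j/v_0$.
- The loss fraction $\varepsilon$ is the least $\varepsilon\ge0$ with $\sum_{k\succeq j}r_k\hat\ell_k\le\varepsilon D_j$ for all $j$.
- The loss induced by one further unit of loss on a line is at most $\eta:=\max_k\frac1{r_k}\sum_jr_j\frac{\partial\Phi_j}{\partial\ell_k}(\hat\ell)$.

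All three are known before any generator is placed. They tend to zero as the loads are scaled down, provided that every bus drawing reactive power also draws real power.

**Theorem 3:** The following hold for equations (1)–(3).

(i) Suppose that $T=1$, $\eta<1/2$, and $\omega:=\dfrac{\varepsilon}{(1-2\eta)(1-\Delta)}<1$. Put

$$\varphi:=(1-\eta)(1-\Delta)\Big(\frac{1-\omega}{1+\varepsilon}\Big)^2 .$$

Then $W_{\rm rule}\ge\frac{12}{17}\varphi\,W_{\rm any}$ for given nameplates, and $W_{\rm rule}\ge\frac34\varphi\,W_{\rm any}$ for free sizes.

(ii) Put $\rho:=\max_j\sqrt{r_j^2+x_j^2}/r_j$, and let $\theta$ bound $\eta$, $\varepsilon$, and $\rho\Delta$ in every scenario. For free sizes and any $T$,

$$W_{\rm rule}\ge(\tfrac12-C\theta)\,W_{\rm any},$$

where $C$ is an absolute constant.

The proof is in the appendix. For example, $\Delta=0.1$, $\eta=0.08$, and $\varepsilon=0.03$ give $\frac{12}{17}\varphi>\frac12$.

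*Remark 3:* Some correction is necessary. With a purely reactive load on one line, the rule forbids all generation, although a small output raises the voltage and lowers the loss. The leading constants cannot be improved. Indeed, if the loads and nameplates in Lemma 5 are scaled by $s\to0$, the linearized savings are of order $s^2$, and the AC losses near the no-load solution differ from the linearized ones by $O(s^3)$.

Corollary 1 and Theorem 3 together give a guarantee against placements that are free to use reverse flow.

**Corollary 3:** Under the hypotheses of Theorem 3(i), polynomially many power flow computations yield a placement with a forward dispatch that saves at least $0.446\,\varphi W_{\rm any}$ in expectation for given nameplates, and at least $0.474\,\varphi W_{\rm any}$ for free sizes. In the setting of Theorem 3(ii), greedy placement saves at least $(1-1/e)(\frac12-C\theta)W_{\rm any}$.

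## V. CASE STUDY

Consider the lateral below bus 4 of the feeder in [11], with bus 4 as its root. The lines $(4,20)$, $(20,21)$, $(21,22)$, and $(20,25)$ have resistances $0.336$, $0.122$, $0.198$, and $0.214\ \Omega$. Buses 21, 22, and 25 draw $0.45$, $2.23$, and $0.45$ MW. After lines of zero impedance are contracted, there is a 2 MW generator at bus 21 and a 1 MW generator at bus 22. Table I lists the flows on the first three lines, and $\sum_jr_j(P_j^{\rm lin})^2$ over all four.

**TABLE I. LINEARIZED LOSS ON THE LATERAL**

| Placement and dispatch | Flows (MW) | Loss index ($\Omega\,$MW$^2$) |
|---|---|---|
| No generators | 3.13, 2.68, 2.23 | 5.196 |
| Original sites, full output | 0.13, −0.32, 1.23 | 0.361 |
| Moved as in [11], full output | 0.13, 1.68, 1.23 | 0.693 |
| Lemma 1 with $u=2.68/3$ | 0.45, 0, 1.34 | 0.465 |
| Original sites, dispatch (4) | 0.45, 0, 1.23 | 0.411 |
| Greedy: 2 MW at bus 22, 1 MW at bus 20 | 0.13, 0.68, 0.23 | 0.116 |

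Moving the larger generator at full output nearly doubles the remaining loss. Reducing both outputs by 11% removes the reverse flow at a smaller cost. Greedy placement under the rule does better than the original sites.

## VI. CONCLUSION

On single-phase trees with nonnegative loads that are solvable without generators, forbidding reverse flow turns AC generator placement into submodular maximization, with optimal approximation factor $1-1/e$. For curtailable generators at unity power factor, we found the exact worst-case price of this rule in the linearized model, and bounded it in the AC model. Networks in which fixed capacitors cause reverse reactive flow are not covered. The exact price at heavy load also remains open.

## APPENDIX

**Lemma 2:** Let $P^{\rm lin},Q^{\rm lin}\ge0$. Suppose that some lossless flows that are at least as large admit a relaxed solution $(\ell',v')$. Then the iteration $\ell\leftarrow\Phi(\ell)$ from $\ell=0$ keeps $\ell\le\ell'$ and $v\ge v'$, and increases to a solution of (1)–(3).

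*Proof:* On the nonnegative orthant, $P$, $Q$, and $-v$ are nondecreasing in $(P^{\rm lin},Q^{\rm lin},\ell)$. So is $\Phi$, as long as $v>0$. Hence $0\le\ell\le\ell'$ implies $v\ge v'>0$ and $0\le\Phi(\ell)\le\ell'$. The iterates increase and are bounded, so they converge to a fixed point. ■

Lemma 2 restates case (i) of [11, Theorem 1] as a monotone iteration; compare [20]. The next lemma is standard [21].

**Lemma 3:** The class $\mathcal F$ is closed under nonnegative combinations, products, and finite pointwise limits. If $f$ is nonincreasing and supermodular, and $\psi$ is nonnegative, nondecreasing, and convex on an interval containing the range of $f$, then $\psi\circ f\in\mathcal F$.

*Proof:* Combinations and limits are immediate. For products,

$$\partial_d(fg)(A)=\partial_df(A)\,g(A)+f(A\cup\{d\})\,\partial_dg(A),$$

and all four factors are nonnegative and nonincreasing in $A$. For $A\subseteq A'$ with $d\notin A'$, monotonicity and then convexity of $\psi$ give

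$$\partial_d(\psi\circ f)(A)\ge\psi(f(A))-\psi\big(f(A)-\partial_df(A')\big)\ge\partial_d(\psi\circ f)(A').\quad■$$

Define $R_{kl}:=\sum_{j\preceq k,\,j\preceq l}r_j$ and $R_k:=R_{kk}$. On a tree, $R_{kl}\ge\min\{R_{ki},R_{il}\}$ for every $i$. For a set $B$ of buses, put

$$K:=R_{\cdot B}R_{BB}^{-1}R_{B\cdot}.$$

For outputs $g$ supported on $B$, the saving (5) is $(2g^TRp-g^TRg)/v_0\le p^TKp/v_0$.

The matrix $R-K$ maps injected currents to potentials in the resistor tree with $B\cup\{0\}$ grounded. We use three standard facts about resistor networks [22], [23].

- (a) Potentials caused by a unit injection are nonnegative. Thus $K\le R$ entrywise.
- (b) The currents $h:=R_{BB}^{-1}R_{Bb}$ absorbed in $B$ from a unit injection at a bus $b$ are nonnegative.
- (c) Effective resistance satisfies the triangle inequality. If $b$ is the last common bus of the paths to $k$ and $l$, this reads $K_{kl}\le K_{kb}+K_{bl}-K_{bb}$.

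**Lemma 4:** For every set $B$ of buses and all scenario loads $p^t\ge0$, some $|B|$ generators of free size have forward dispatches with linearized saving at least $\frac1{2v_0}\sum_tw_t(p^t)^TKp^t$.

*Proof:* View line $j$ as a segment of length $r_j$. Independently for each $i\in B$, choose a point $X_i$ uniformly on the path from $0$ to $i$. Put a generator at the downstream end of the line containing $X_i$, and use the dispatch (4).

The load at $k$ then flows through a line $j\preceq k$ exactly when no chosen point lies on the lines from $j$ to $k$, inclusive. Hence $\sum_jr_j(P_j^{\rm lin})^2=p^TZp$, where $Z_{kl}$ is the total resistance of the lines that carry both load $k$ and load $l$. The random matrix $Z$ does not depend on the scenario. It therefore suffices to prove

$$R_{kl}-\mathbb E Z_{kl}\ge K_{kl}/2\quad\text{for all }k,l. \tag{6}$$

Let $b$ be the last common bus of the paths to $k$ and $l$. If $b=0$, then $R_{kl}=Z_{kl}=0$, and (a) gives (6). Otherwise take $h$ from (b), so that

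$$\sum_{i'\in B}h_{i'}R_{ii'}=R_{ib}\ \ (i\in B),\qquad K_{bk}=\sum_{i\in B}h_iR_{ik}. \tag{7}$$

Let $Y$ be the greatest depth of a chosen point on the path from $0$ to $b$, or $0$ if there is none. Let $\pi_k$ be the probability that no chosen point lies between $b$ and $k$, and define $\pi_l$ likewise.

A point at depth $y<R_b$ on the path to $b$ contributes to $Z_{kl}$ only if three disjoint segments are free of chosen points: from $y$ to $b$, from $b$ to $k$, and from $b$ to $l$. Apply $1-a_1-a_2-a_3\le(1-a_1)(1-a_2)(1-a_3)$ to the probabilities that $X_i$ lies in these segments. Multiplying over $i$ and integrating over $y$ gives

$$\mathbb EZ_{kl}\le(R_b-\mathbb EY)\,\pi_k\pi_l. \tag{8}$$

*Claim 1:* $\mathbb EY\ge K_{bb}/2$.

Order $B$ so that $e_i:=R_{ib}$ is nondecreasing, and put $\sigma_i:=\sum_{i'\le i}h_{i'}e_{i'}$. Since $R_{ii'}\ge e_{i'}$ for $i'<i$, (7) gives $h_iR_i\le e_i-\sigma_{i-1}$. Therefore

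$$\sigma_i-\sigma_{i-1}\le\frac{e_i(e_i-\sigma_{i-1})}{R_i}\le\frac{(e_i-\sigma_{i-1}/2)^2}{R_i}.$$

Define $Y_i$ like $Y$, using only the first $i$ points. Then $Y_{i-1}\le e_i$, and the conditional mean of $Y_i-Y_{i-1}$ is $(e_i-Y_{i-1})^2/(2R_i)$. The function $y\mapsto y+(e_i-y)^2/(2R_i)$ is convex and nondecreasing for $y\ge0$. Jensen's inequality and induction give $\mathbb EY_i\ge\sigma_i/2$. The last $\sigma_i$ is $K_{bb}$, which proves the claim.

*Claim 2:* $\pi_k\le1-a_k$, where $a_k:=(K_{bk}-K_{bb})/R_b\ge0$.

Put $d_i:=R_{ik}-R_{ib}\ge0$. Then $\pi_k=\prod_i(1-d_i/R_i)$ and $a_kR_b=\sum_ih_id_i$. Reorder $B$ so that $d_i$ is nondecreasing, and put $s_i:=R_b-\sum_{i'\le i}h_{i'}d_{i'}$. Since $R_{ii'}\ge d_{i'}$ for $i'<i$ and $R_{ib}\le R_b$, (7) gives $h_iR_i\le s_{i-1}$. Hence $s_i\ge s_{i-1}(1-d_i/R_i)$, which proves the claim.

Put $y:=K_{bb}/R_b\in[0,1]$ and $a:=\min\{a_k+a_l,\,1-y\}$. By (a) and (c), $K_{kl}/R_b\le y+a$. By Claim 2, $\pi_k\pi_l\le(1-a/2)^2$. Now (8) and Claim 1 give

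$$\frac{R_b-\mathbb EZ_{kl}}{R_b}\ge1-\Big(1-\frac y2\Big)\Big(1-\frac a2\Big)^2=\frac y2+a\Big(1-\frac y2\Big)\Big(1-\frac a4\Big)\ge\frac{y+a}2,$$

where the last step uses $y+a\le1$. Since $R_{kl}=R_b$, this proves (6). ■

**Lemma 5:** Each of the four values in Theorem 2 is approached on one-line networks with one generator.

*Proof:* Take $v_0=1$ and $q=0$, and put $U_k:=\sum_{j\le k}r_jD_j$. Any nonnegative nonincreasing sequence $D$ comes from nonnegative loads. An output $y$ at bus $k$ saves $y(2U_k-R_ky)$. For nameplate $c$, the best forward output is $\min\{c,D_k\}$.

*One scenario, free size.* Let $r_j=1$ and $D_j=j^{-1/2}$. Then $U_k\le2\sqrt k$, so a forward dispatch saves at most $3$. The output $U_N/N$ at bus $N$ saves $U_N^2/N\to4$.

*One scenario, nameplate 1.* For $y\in[1/2,1]$, define

$$\mathsf R(y):=2/y^2-2y,\qquad \mathsf U(y):=4/y-y^2.$$

Then $\mathsf U'=y\mathsf R'$, $\mathsf R(1)=0$, $\mathsf U(1)=3$, and $y(2\mathsf U-y\mathsf R)=6$. Let $1=y_1>\dots>y_N=1/2$ be equally spaced. Set $r_1=3/N$ and $D_1=N$. For $j\ge2$, set $r_j=\mathsf R(y_j)-\mathsf R(y_{j-1})$ and $D_j=y_j$.

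Then $U_k\le\mathsf U(y_k)$ and $R_k\ge\mathsf R(y_k)$, so a forward dispatch saves at most $6$. The saving from output $1$ at bus $N$ tends to $2\mathsf U(1/2)-\mathsf R(1/2)=17/2$.

*Many scenarios, free size.* Let $r_j=1$, and let scenario $k$ have a single unit load at bus $k$. Take $w_k=1/(k(k+1))$ for $k<N$ and $w_N=1/N$. Under the rule, a generator at bus $j$ saves $j\sum_{k\ge j}w_k=1$. Without the rule, a generator at bus $N$ saves $\sum_kw_kk^2/N\to2$.

*Many scenarios, nameplate 1.* Let $R_k=2^k$, and let scenario $k$ have weight $1$ and a single load $2^{N-k}$ at bus $k$. Under the rule, a generator at bus $j$ saves at most $\sum_{k\ge j}2\cdot2^j2^{N-k}\le4\cdot2^N$. Full output at bus $N$ saves $N2^N$. ■

The remaining lemmas concern one scenario and generators at unity power factor.

**Lemma 6:** Under a forward dispatch, the least solution of (1)–(3) saves at least (5).

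*Proof:* Lemma 2 gives $\ell\le\hat\ell$. Hence $0\le P_j\le\hat P_j-G_j$, $0\le Q_j\le\hat Q_j$, and $\hat v_j\le v_j\le v_0$. Since $\hat P_j\ge D_j$,

$$\hat\ell_j-\ell_j\ge\frac{\hat P_j^2-(\hat P_j-G_j)^2}{v_j}\ge\frac{G_j(2D_j-G_j)}{v_0}.\quad■$$

The upper bound uses Lagrange multipliers for the relaxed form of (3), as in [11]. Define

$$M_{jk}:=-\frac{\partial v_j}{\partial\ell_k}=2\sum_{i\preceq j,\,i\prec k}(r_ir_k+x_ix_k)+(r_k^2+x_k^2)\mathbf 1_{k\preceq j}\ \ge0 .$$

For $\alpha\in\mathbb R^N$, put $\beta_j:=\hat Q_j/\hat v_j$, $\zeta_j:=\alpha_j^2+\beta_j^2$, and

$$J^\alpha_{jk}:=2(\alpha_jr_k+\beta_jx_k)\mathbf 1_{k\succ j}+\zeta_jM_{jk}.$$

For $\alpha_j=\hat P_j/\hat v_j$, this is the Jacobian $J\ge0$ of $\Phi$ at the base solution.

**Lemma 7:** Suppose that $\sum_jr_j|J^\alpha_{jk}|\le\eta'r_k$ for all $k$, where $\eta'<1/2$. Then there is a vector $\lambda$ with

$$\frac{1-2\eta'}{1-\eta'}\le\frac{\lambda_j}{r_j}\le\frac1{1-\eta'}$$

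such that every relaxed solution, under any dispatch $G$, saves at most

$$\sum_j\Big[\lambda_j\frac{(\hat P_j-\alpha_j\hat v_j)^2}{\hat v_j}+2(\lambda_j\alpha_j+r_j\gamma_j)G_j\Big],\qquad\gamma_j:=\sum_{k\succeq j}\lambda_k\zeta_k. \tag{9}$$

*Proof:* Completing squares gives

$$\ell_j\ge2\alpha_jP_j+2\beta_jQ_j-\zeta_jv_j,$$

$$\hat\ell_j=2\alpha_j\hat P_j+2\beta_j\hat Q_j-\zeta_j\hat v_j+(\hat P_j-\alpha_j\hat v_j)^2/\hat v_j.$$

Subtract, and use (1)–(2), to obtain

$$\big[(I-J^\alpha)(\hat\ell-\ell)\big]_j\le\frac{(\hat P_j-\alpha_j\hat v_j)^2}{\hat v_j}+2\alpha_jG_j+2\zeta_j\sum_{i\preceq j}r_iG_i .$$

Let $\lambda:=\sum_{n\ge0}\big((J^\alpha)^T\big)^nr$. The $n$th term is at most $(\eta')^nr$ in absolute value, which gives the bounds on $\lambda$. Moreover $\lambda^T(I-J^\alpha)=r^T$. Multiplying the last display by $\lambda_j>0$ and summing gives (9). ■

*Proof of Theorem 3(i):* Take any placement, dispatch, and solution. Choose

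$$\alpha_j:=\max\{\hat P_j-G_j,\,-\hat P_j\}/\hat v_j .$$

Then $|J^\alpha|\le J$ entrywise and $\zeta_j\le\hat\ell_j/\hat v_j$. Lemma 7 applies with $\eta'=\eta$, and

$$\gamma_j\le\frac{\varepsilon D_j}{(1-\eta)(1-\Delta)v_0},\qquad\text{so}\qquad\frac{r_j\gamma_j\hat v_j}{\lambda_j}\le\omega D_j\le\omega\hat P_j .$$

Hence the $j$th term of (9) is at most $\lambda_j/\hat v_j$ times

$$\begin{cases}G_j\big(2(1+\omega)\hat P_j-G_j\big)&\text{if }G_j\le2\hat P_j,\\[4pt] 2(1-\omega)\hat P_j\Big(\dfrac{2\hat P_j}{1-\omega}-G_j\Big)&\text{if }G_j>2\hat P_j.\end{cases}$$

Put $\kappa:=(1+\varepsilon)/(1-\omega)\ge1$. Since $\hat P_j\le(1+\varepsilon)D_j$, both expressions are at most $[G_j(2\kappa D_j-G_j)]^+$. Also $\lambda_j/\hat v_j\le r_j/((1-\eta)(1-\Delta)v_0)$. With $\tilde G:=G/\kappa$, the saving is therefore at most

$$\frac1{\varphi v_0}\sum_jr_j\,[\tilde G_j(2D_j-\tilde G_j)]^+ .$$

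The dispatch $\tilde G$ respects the nameplates. Apply Lemma 1 to it, and then apply Lemma 6 to the resulting forward dispatch. ■

*Proof of Theorem 3(ii):* Use units with $v_0=1$. By enlarging $C$, we may assume that $\theta$ is below any fixed absolute constant. Fix the set $B$ of occupied buses, a scenario, and a number $\kappa\in[1,2]$ to be chosen later.

By (b), the outputs $g:=\kappa R_{BB}^{-1}R_{B\cdot}p$ are nonnegative. Put $H_j:=\sum_{i\succeq j}g_i$. For every dispatch $G$ on $B$,

$$\sum_jr_j(\kappa D_j-H_j)G_j=0,\qquad\sum_jr_jH_j^2=\kappa^2p^TKp. \tag{10}$$

By (a) and (2),

$$\sum_{j\preceq k}r_jH_j=\kappa(Kp)_k\le2(Rp)_k\le\Delta,$$

and consequently

$$\sum_{k\succeq j}r_kH_k^2=\sum_{i\succeq j}g_i\sum_{j\preceq k\preceq i}r_kH_k\le\Delta H_j .$$

Choose $\alpha_j:=(\hat P_j-H_j)/\hat v_j$, so that $\zeta_j\le\hat\ell_j/\hat v_j+H_j^2/\hat v_j^2$. Since $M_{jk}\le2\rho^2r_kR_{jk}$, the last two displays give

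$$\frac1{r_k}\sum_jr_j|J_{jk}^\alpha|\le\eta+\frac{2\Delta}{1-\Delta}+\frac{2\rho^2\Delta^2}{(1-\Delta)^2}=O(\theta).$$

Lemma 7 applies, with $\lambda_j/\hat v_j=(1+O(\theta))r_j$ and $\gamma_j\le O(\theta)(D_j+H_j)$. Moreover $\hat P_j\le(1+\theta)D_j$. Thus there is an absolute constant $C_1$, independent of $\kappa\in[1,2]$, such that

$$\lambda_j/\hat v_j\le(1+C_1\theta)r_j,\qquad\lambda_j\alpha_j+r_j\gamma_j\le r_j\big[(1+C_1\theta)D_j-(1-C_1\theta)H_j\big].$$

Set $\kappa:=(1+C_1\theta)/(1-C_1\theta)$, which is at most $2$ for small $\theta$. By $G\ge0$ and (10), the terms of (9) that contain $G$ have a nonpositive sum. Every dispatch on $B$ therefore saves at most

$$(1+C_1\theta)\,\kappa^2\,p^TKp=(1+O(\theta))\,p^TKp .$$

Sum over the scenarios with their weights, and apply Lemmas 4 and 6. ■
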